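# Handedness of rotating leader-follower formations controlled by bearing measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation can make the bearings of a formation persistently exciting (PE), and the PE condition does not distinguish the two senses of rotation. This paper determines the sensing graphs on which stability does. We consider the projection-based observer and double-integrator controller of Tang, Cunha, Hamel and Silvestre in three-dimensional space, with scalar gains, on any digraph in which every follower has a path to the leader. If some one-way edge lies on a directed cycle, then for every sufficiently large spin rate there is an open set of rigid shapes that are exponentially stable when spun one way and unstable when spun the other way. This holds for all positive observer gains and, with stability understood locally, for all positive controller gains that would be stabilizing if relative positions were measured. If there is no such edge, time reversal preserves the Floquet multipliers of every periodic maneuver, provided, for the controller, that the ratio of the two gains is constant on each strongly connected component. A four-agent observer example is solved exactly.

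## 1 Introduction

Bearing-based formation control has developed along two lines: *i)* static formations, studied through bearing rigidity, and *ii)* time-varying formations, studied through persistence of excitation.

In the first line, Zhao & Zelazo (2016) treat undirected graphs and Trinh et al. (2019) treat leader-first follower graphs. For general digraphs, Zhao & Zelazo (2015) conjectured that the bearing Laplacian has no eigenvalue with negative real part, and Sun et al. (2023) refuted this by numerical examples with directed cycles. Theran et al. (2026) show that the stability of directed distance-based formations likewise depends on both graph and geometry.

In the second line, Tang et al. (2020, 2021) prove that PE bearings yield convergence in shape and scale on acyclic leader-follower graphs. Their *relaxed bearing rigid* formations obtain the excitation by rotating a fixed shape, such as a pyramid spinning about a vertical axis. Undirected graphs are treated in Tang et al. (2022). More recently, Bouazza et al. (2026) obtain prescribed convergence rates with time-varying gains, again on acyclic graphs.

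The PE condition is unchanged when a periodic maneuver is flown backwards. In this paper we ask whether stability is unchanged too. *Can a relaxed bearing rigid formation be stable when it turns counterclockwise and unstable when it turns clockwise?* Equivalently, can it be stable while its mirror image, spinning the same way, is unstable? We call such a formation *handed*.

The answer depends on whether the graph has a *one-way cycle*, meaning a directed cycle with at least one edge that is not reciprocated. Under the gain conditions given in the abstract, we prove that:

*i)* without one-way cycles, no formation is handed (Theorem 1);

*ii)* every graph with a one-way cycle carries handed formations at all sufficiently large spin rates, whatever its other edges are (Theorem 2).

The key contribution is *ii)*. It also identifies exactly the graphs on which PE of all bearings guarantees stability of the observer, or of the sufficiently damped controller (Corollary 1). To our knowledge, earlier work on these laws provides only sufficient classes of graphs and individual static counterexamples. Static instability does not explain handedness, since a strictly unstable static formation stays unstable under slow rotation in either sense.

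Several classical ideas are used. The successive choice of small parameters in Lemma 5 is in the spirit of Fisher & Fuller (1958). The stationary flux in Lemma 3 is the obstruction behind Kolmogorov's reversibility criterion (Kelly 1979). The interplay of gyroscopic and non-reciprocal forces is well known in mechanics (Krechetnikov & Marsden 2007). The sense of rotation also enters the analysis of cyclic pursuit (see arXiv:2612.48852), where the circular motion is produced by the feedback.

Section 2 collects background on graphs and excitation, and Section 3 defines handedness. Sections 4 and 5 treat graphs without and with one-way cycles. Section 6 solves an example and Section 7 concludes. Two technical lemmas are proved in the appendix.

## 2 Preliminaries

Let $\mathbf e_x,\mathbf e_y,\mathbf e_z$ be the standard basis of $\mathbb R^3$, with $\mathbf e_z$ vertical. Define $\Omega$ by $\Omega\xi=\mathbf e_z\times\xi$, and put $R(\varphi)=\exp(\varphi\Omega)$. For a unit vector $g$, put $\pi_g=I-gg^\top$. A polynomial is *Hurwitz* if all its roots have negative real part.

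### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops on $\mathcal V=\{1,\dots,n\}$. We write $i\to j$, or $j\in\mathcal N_i$, if agent $i$ senses agent $j$. Throughout, agent 1 is the leader, $\mathcal N_1=\varnothing$, and each of the $N=n-1$ followers has a directed path to the leader. All spanning trees are directed towards the leader.

A *link* is an unordered pair of vertices joined by at least one edge. A cycle is *chordless* if only its consecutive vertices are linked.

**Definition 1.** An edge $i\to j$ is *one-way* if $j\not\to i$. A *one-way cycle* is a directed cycle containing a one-way edge.

The *shadow* $\overline{\mathcal S}\supseteq\mathcal S$ of a set $\mathcal S$ of followers consists of the vertices all of whose paths to the leader meet $\mathcal S$. A vertex of $\mathcal S$ is an *exit* of $\mathcal S$ if it senses a vertex outside $\overline{\mathcal S}$.

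**Lemma 1.**

1. Every edge leaving $\overline{\mathcal S}$ starts in $\mathcal S$. Vertices in $\overline{\mathcal S}$ reach $\mathcal S$ within $\overline{\mathcal S}$, and the other vertices reach the leader outside $\overline{\mathcal S}$.
2. If $\mathcal S'\subseteq\overline{\mathcal S}$, then $\overline{\mathcal S'}\subseteq\overline{\mathcal S}$.
3. The vertex set of a one-way cycle contains a chordless one-way cycle.

*Proof.* Items 1 and 2 follow from the definition by concatenating or truncating paths. For item 3, take a shortest one-way cycle in that vertex set. A one-way chord would close a shorter one-way cycle with one of the two arcs. A two-way chord would close a cycle with each arc, and one of these contains the one-way edge. ∎

Vectors are indexed by the followers, with the convention $\xi_1=0$, and $\mathbf 1_{\mathcal S}$ is the indicator of $\mathcal S$. For a scalar or matrix function $f$ on the links, define
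$$(L[f]\xi)_i=\sum_{j\in\mathcal N_i}f_{ij}(\xi_i-\xi_j),\qquad L=L[1].$$
For every positive diagonal $\Gamma$, the matrix $\Gamma L$ is a nonsingular M-matrix, so its eigenvalues have positive real part. Kronecker products with identity matrices are omitted.

### 2.2 Persistence of excitation on bearings

A matrix function $\Sigma(t)\ge0$ is PE if $\int_t^{t+T}\Sigma\ge\mu TI$ for some $T,\mu>0$ and all $t\geq0$. A direction $g(t)$ is PE if $\pi_{g(t)}$ is PE.

**Lemma 2.** Suppose that a positive definite quadratic form $V$ satisfies, along a linear time-varying system,
$$\dot V\le-\gamma\,\xi^\top\Sigma(t)\xi,\qquad \dot V\le-\gamma\|\dot\xi\|^2,$$
where $\gamma>0$ and $\Sigma$ is bounded and PE. Then the system is uniformly exponentially stable.

*Proof.* This is the linear case of Tang et al. (2021, Theorem 3), which follows Loría & Panteley (2002). ∎

## 3 Spinning formations and handedness

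Let $p_i$ and $v_i$ be the position and velocity of agent $i$. Put $p_{ij}=p_j-p_i$, $v_{ij}=v_j-v_i$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. Stars denote desired values, and bearings are continuous in time. With positive scalar gains, the observer and the controller of Tang et al. (2021) are
$$\dot{\hat p}_i=v_i-k_{p_i}\sum_{j\in\mathcal N_i}\pi_{g_{ij}}(\hat p_i-\hat p_j),\qquad \hat p_1=p_1,\tag{1}$$
$$\dot v_i=\dot v_i^*+\sum_{j\in\mathcal N_i}\big[-k_{p_i}\pi_{g_{ij}}p^*_{ij}+k_{d_i}(v_{ij}-v_{ij}^*)\big].\tag{2}$$

Let $K_p$ and $K_d$ be the diagonal gain matrices. We treat both laws together, indexed by their order $\rho$.

- For (1), put $\rho=1$, $\tilde p_i=\hat p_i-p_i$ and $D(\lambda)=\lambda K_p^{-1}$. In this case $p^*$ denotes the true motion.
- For (2), put $\rho=2$, $\tilde p_i=p_{1i}-p_{1i}^*$ and $D(\lambda)=K_p^{-1}(\lambda^2I+\lambda K_dL)$.

The error equation is
$$D(\tfrac{d}{dt})\tilde p+L[\pi_{g^*(t)}]\tilde p=0.\tag{3}$$
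It is exact for (1). For (2), the identity $-\pi_{g_{ij}}p^*_{ij}=\pi_{g_{ij}}(\tilde p_j-\tilde p_i)$ shows that (3) is the linearization. With $\rho=1$, it is also the linearization of the kinematic law of Tang et al. (2020).

A *shape* $q$ is a configuration of distinct points with no vertical link. It *spins at rate* $\omega$ if $p_{ij}^*(t)=R(\omega t)q_{ij}$. A link making an angle $\theta$ with the vertical has mean projection
$$\operatorname{diag}(1-\sigma/2,\ 1-\sigma/2,\ \sigma),\qquad\sigma=\sin^2\theta,\tag{4}$$
over one revolution. Hence for $\omega\neq0$ every bearing is PE, and the formation is relaxed bearing rigid.

In the rotating frame the closed loop is autonomous. Its characteristic polynomial is
$$F(\lambda;\omega)=\det\big(D(\lambda I+\omega\Omega)+L[\pi_g]\big),\tag{5}$$
where $g$ now denotes the bearings of $q$. The leading coefficient of $F$ is a positive constant.

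We call the spinning formation *stable* if $F$ is Hurwitz, and *unstable* if $F$ has a root with positive real part. For the nonlinear law (2), these properties imply local exponential stability and Lyapunov instability, respectively.

**Definition 2.** A shape is *handed* at rate $\omega$ if it is stable at rate $\omega$ and unstable at rate $-\omega$.

Reflection in a vertical plane reverses the spin. So the mirror image of a handed shape is unstable at the same rate $\omega$.

Each of the following assumptions is used only where stated.

**Assumption 1.** The polynomial $\det(D(\lambda)+L)$ is Hurwitz.

This says that the gains would work with full relative positions in place of their projections. It always holds for $\rho=1$. For $\rho=2$ and common gains, the factors are $\lambda^2+\mu(k_d\lambda+k_p)$, with $\mu$ an eigenvalue of $L$. The assumption then holds when $k_p/k_d^2$ is small enough.

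**Assumption 2.** If $\rho=2$, the ratio $\tau=k_{d_i}/k_{p_i}$ is constant on each strongly connected component.

**Problem 1.** Determine the graphs that admit a handed shape.

## 4 Bearing formation control without one-way cycles

For a strongly connected component of followers, let $M$, $L_c$ and $\Sigma(t)$ be the corresponding diagonal blocks of $K_p^{-1}$, $L$ and $L[\pi_{g^*(t)}]$. If $\mathcal G$ has no one-way cycle, all edges inside the component are two-way. The blocks are then symmetric, with $L_c>0$ and $0\le\Sigma(t)\le L_c$.

**Theorem 1.** Suppose that $\mathcal G$ has no one-way cycle and that Assumption 2 holds.

1. For every maneuver with periodic bearings, (3) has the same Floquet multipliers for $p^*(t)$ and for $p^*(-t)$.
2. Suppose that every bearing is PE and, if $\rho=2$, that $\tau^2L_c>2M$ on every component. Then (3) is uniformly exponentially stable.

*Proof.* System (3) is block triangular with bounded coupling, so it suffices to consider one diagonal block.

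Let $\xi$ and $\eta$ be states of the forward and reversed systems. Put $W=M$ if $\rho=1$, and $W=\begin{bmatrix}\tau L_c&M\\M&0\end{bmatrix}$ if $\rho=2$. Differentiating and using the symmetry of the blocks shows that $\eta(-t)^\top W\xi(t)$ is constant. The two monodromy matrices therefore satisfy $W\Phi=\Phi_{\rm rev}^\top W$. Since $W$ is invertible, item 1 follows.

For item 2, note that $\Sigma$ is PE. If $\rho=1$, apply Lemma 2 to $V=\tilde p^\top M\tilde p$, for which $\dot V=-2\tilde p^\top\Sigma\tilde p$. If $\rho=2$, write $\tilde v=\dot{\tilde p}$ and take
$$V=\tfrac12\tilde v^\top M\tilde v+\tfrac1\tau\tilde p^\top M\tilde v+\tfrac12\tilde p^\top L_c\tilde p .$$
This form is positive definite, and
$$\begin{aligned}\dot V&=-\tilde v^\top(\tau L_c-\tfrac1\tau M)\tilde v-\tilde v^\top\Sigma\tilde p-\tfrac1\tau\tilde p^\top\Sigma\tilde p\\&\le-\tilde v^\top(\tfrac\tau2L_c-\tfrac1\tau M)\tilde v-\tfrac1{2\tau}\tilde p^\top\Sigma\tilde p .\end{aligned}$$
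Lemma 2 applies with the PE matrix $\operatorname{diag}(\Sigma,I)$. ∎

**Remark 1.** Item 2 combines the known arguments for acyclic and undirected graphs (Tang et al. 2021, 2022). It is included for Corollary 1, and its gain condition is not meant to be sharp.

## 5 Bearing formation control with one-way cycles

We construct a degenerate formation in a vertical plane that has exactly one neutral mode. Bending it out of the plane will move this mode in opposite directions for the two senses of rotation.

A *pattern* assigns to each link a line, represented by a unit vector $g=(g_x,g_y,g_z)$ up to sign. Formula (5) makes sense for every pattern. A pattern is *realizable* if it is a limit of patterns of shapes. We use three constructions.

**(R1)** Partition the vertices into blocks, each carrying a realizable pattern, and place the blocks at distinct points. Give each link between two blocks the line through their points. The result is realizable, as one sees by shrinking the blocks.

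**(R2)** Merge sets of vertices two at a time along the edges of a tree. The *class* of a tree edge is the set of all links between the two sets that it merges. By (R1), each class may be given an arbitrary common line.

**(R3)** Any coplanar lines on the links of a chordless cycle of length at least three are realizable. Indeed, after a small perturbation they are pairwise nonparallel. Each direction is then a combination of two others, so there is a relation $\sum t_kg_k=0$ with all $t_k\ne0$. This relation describes a closed polygon.

A link has *tilt* $\theta$ if $g=(\sin\theta,0,\cos\theta)$, and it is *tilted* if $\theta\ne0$. We put $\sigma=\sin^2\theta$ and $r=\sin\theta\cos\theta$. All tilts below satisfy $|\theta|\le\theta_*$ for a fixed $\theta_*\in(0,1]$. When Assumption 1 holds, $\theta_*$ is taken so small that
$$\det\big(D(\lambda)+L[1-\sigma/2]\big)\ \text{ is Hurwitz for all such tilts.}\tag{6}$$
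Finally, define
$$Y=K_p\quad(\rho=1),\qquad Y=K_dLK_p\quad(\rho=2).$$

**Definition 3.** Let $g(\delta)$ be a smooth curve of realizable patterns such that $g(0)$ is given by tilts and $g'(0)$ is parallel to $\mathbf e_y$ on each link. Put $h=(g_yg_z)'(0)$. The curve is *critical* if, at $\delta=0$:

- **(C1)** $F(0;\omega)=0$ for every $\omega$;
- **(C2)** $\lambda^{-1}\det(D(\lambda)+L[\sigma])$ is a Hurwitz polynomial;
- **(C3)** for nonzero left and right null vectors $\nu,a$ of $L[\sigma]$,
$$\Psi:=\nu^\top\big(L[h]\,Y L[r]-L[r]\,Y L[h]\big)a\ne0 .$$

Since $D(0)=0$, condition (C2) forces $L[\sigma]$ to have corank one, so (C3) is unambiguous. Lemma 6 in the appendix derives handedness from a critical curve. Lemma 5 provides (C2) when the classes of $N-1$ edges of a spanning tree receive successively smaller tilts.

Suppose that $\mathcal G$ has a one-way cycle. Among its chordless one-way cycles, fix one, $C$, whose shadow $\overline C$ has the fewest vertices. There are two cases.

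### 5.1 Cycles with a vertex that is not an exit

**Lemma 3.** If some vertex of $C$ is not an exit of $C$, then a critical curve exists.

*Proof.* Put $\mathcal K=\overline C$ and $\mathcal B=\mathcal V\setminus\mathcal K$. By Lemma 1, there is a spanning tree consisting of:

- a tree on $\mathcal B$;
- an edge from an exit of $C$ to $\mathcal B$;
- all edges of $C$ except the one leaving that exit;
- a forest leading $\mathcal K\setminus C$ to $C$.

Make each tree edge of $C$ a class by itself, and add the remaining link of $C$ to the last of these classes. Continue as in (R2) with the other tree edges inside $\mathcal K$, and then with those inside $\mathcal B$. Tilt these $N-1$ classes according to Lemma 5, so that (C2) holds. Give all links between $\mathcal K$ and $\mathcal B$ the direction $(0,\sin\delta,\cos\delta)$.

By (R1)–(R3), this pattern is realizable for every choice of the signs of the tilts on $C$. At $\delta=0$, the vector $\mathbf 1_{\mathcal K}\otimes\mathbf e_z$ is annihilated by both $D(\omega\Omega)$ and $L[\pi_g]$. This gives (C1).

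We may take $a=\mathbf 1_{\mathcal K}$. Then $L[r]a=0$ and $L[h]a=L\mathbf 1_{\mathcal K}$, so
$$\Psi=-\nu^\top L[r]\,b,\qquad b:=YL\mathbf 1_{\mathcal K}.\tag{7}$$

*The vector $b$ is not constant on $C$.* Put $d=K_pL\mathbf 1_{\mathcal K}$. This vector is positive at the exits of $C$, zero elsewhere in $\mathcal K$, and nonpositive on $\mathcal B$. That settles the case $\rho=1$, where $b=d$.

For $\rho=2$ we have $b_i=k_{d_i}\sum_{m\in\mathcal N_i}(d_i-d_m)$. This is nonpositive at a vertex of $C$ that is not an exit. It is positive at an exit where $d$ is largest.

*Every link of $C$ carries a nonzero flux.* Consider the Markov chain on $\mathcal K$ that jumps along each edge $i\to m$ at rate $\sigma_{im}$. It reaches $C$ from every state. We may take $\nu$ to be its stationary measure, extended by zero and normalized to have mass one on $C$.

Let $\varepsilon$ bound the rates on links not belonging to $C$. The stationary flow out of $C$ is at most $n\varepsilon$, and it equals the flow into $C$. Hence, as $\varepsilon\to0$, the restriction of $\nu$ to $C$ tends to the stationary distribution of the chain on $C$ alone.

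That distribution is positive. Since $C$ is chordless, conservation at each vertex makes its net flux the same across all links of $C$. This flux is positive, as one sees on a one-way edge. The tilts on $C$ were chosen first, so $\varepsilon$ can be made small enough that
$$\phi_{im}:=\nu_i-[m\to i]\,\nu_m>0$$
for each edge $i\to m$ along $C$. Here $[m\to i]$ is 1 if that edge exists and 0 otherwise.

Now choose an edge $i\to m$ along $C$ with $b_i\ne b_m$. Its link contributes $-r_{im}\phi_{im}(b_i-b_m)\neq0$ to (7). Reversing its tilt changes the sign of this term and leaves $\sigma$, $\nu$ and all other terms unchanged. One of the two signs therefore gives (C3). ∎

### 5.2 Cycles in which every vertex is an exit

**Lemma 4.** If every vertex of $C$ is an exit of $C$, then a critical curve exists.

*Proof.* Write $C$ as $i_0\to i_1\to\dots\to i_{\ell-1}\to i_0$, with the last edge one-way, and put $j=i_0$. The *distance* of a vertex is the length of a shortest directed path from $j$ to it in $\mathcal G$. Choose $w=i_s$ as follows.

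*Case i)* If some vertex of $C$ has distance greater than $\rho$, let $w$ be the first one. Then $w$ has distance $\rho+1$, and $i_{s-1}$ has distance $\rho$.

*Case ii)* Otherwise let $w=i_{\ell-1}$. Since $j\not\to w$, we have $\rho=2$ and $w$ has distance 2.

In both cases $s\ge2$. Put
$$\mathcal S=\{i_s,\dots,i_{\ell-1},j\},\qquad\mathcal K=\overline{\mathcal S}\subseteq\overline C,\qquad\mathcal B=\mathcal V\setminus\mathcal K .$$
The vertices $i_1,\dots,i_{s-1}$ are not in $\mathcal S$ and sense vertices outside $\overline C$. By Lemma 1 they lie in $\mathcal B$.

*A reciprocal set containing $j$.* Suppose that $\mathcal K$ contained a one-way cycle. It would contain a chordless one, whose shadow lies in $\mathcal K\subseteq\overline C\setminus\{i_1\}$. This contradicts the choice of $C$.

Let $\mathcal J$ be the set of vertices reachable from $j$ within $\mathcal K$. Then $\mathcal J\cap\mathcal S=\{j\}$, since otherwise $i_{\ell-1}\to j$ would lie on a cycle in $\mathcal K$. By Lemma 1, every vertex of $\mathcal J$ therefore reaches $j$ within $\mathcal J$. So $\mathcal J$ is strongly connected, and all its internal edges are two-way.

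The only edges leaving $\mathcal J$ go from $j$ to $\mathcal B$. For every function $f$ on the links, the internal terms cancel and
$$\mathbf 1_{\mathcal J}^\top L[f]\,\xi=\sum_{m\in\mathcal N_j\cap\mathcal B}f_{jm}(\xi_j-\xi_m).\tag{8}$$

Define $c^\top=\mathbf 1_{\mathcal J}^\top LY$. For followers $i\notin\mathcal J$, (8) gives
$$c_i=0\ \text{ if $i$ has distance}>\rho,\qquad(-1)^\rho c_i>0\ \text{ if $i$ has distance }\rho.\tag{9}$$
Indeed, at distance $\rho$ we have $c_i=-k_{p_i}$ if $\rho=1$, and
$$c_i=k_{p_i}\sum_{m\in\mathcal B:\ j\to m\to i}k_{d_m}$$
if $\rho=2$. This sum is nonempty because the middle vertex of a path $j\to m\to i$ cannot lie in $\mathcal J$.

*The pattern.* Form a spanning tree from a tree on $\mathcal B$, the edge $j\to i_1$, and the path $w\to\dots\to i_{\ell-1}\to j$. For each vertex of $\mathcal K\setminus\mathcal S$, add the first edge of a shortest path to $\mathcal S$, choosing the edge to $w$ whenever it exists.

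Let $\mathcal X_0\ni j,\ \mathcal X_1,\dots,\mathcal X_k$ be the components of this tree restricted to $\mathcal K\setminus\{w\}$. Tree paths from $\mathcal J$ to $j$ stay in $\mathcal J$, so $\mathcal J\subseteq\mathcal X_0$.

Take first the classes (R2) inside each of the blocks $\mathcal B,\mathcal X_0,\dots,\mathcal X_k$. Then take, for each $t$, the class of all links between $w$ and $\mathcal X_t$. Tilt these $N-1$ classes according to Lemma 5, with distinct absolute values. Finally, give the links between $w$ and $\mathcal B$ a still smaller tilt $\beta>0$. All links between different blocks are vertical.

To realize this pattern, use (R1). Place $w$ at $(1,0,0)$ and each block at $(0,0,-\cot\theta)$, where $\theta$ is the tilt of its links with $w$. Define $g(\delta)$ by moving $\mathcal B$ by $\delta\mathbf e_y$. Then $h$ has a common value $h_0\ne0$ on the links between $\mathcal X_0$ and $\mathcal B$.

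The links appearing in (8) are vertical at $\delta=0$. Hence $\mathbf 1_{\mathcal J}\otimes\mathbf e_z$ is a left null vector of $D(\omega\Omega)+L[\pi_g]$, which gives (C1). Also
$$\mathbf 1_{\mathcal J}^\top L[\sigma]=\mathbf 1_{\mathcal J}^\top L[r]=0 .$$
Condition (C2) holds at $\beta=0$ by Lemma 5. It persists for small $\beta$ because zero remains a root. With $\nu=\mathbf 1_{\mathcal J}$ we obtain
$$\Psi=h_0\,c^\top L[r]\,a .$$

*The right null vector.* Let $a_i$ be the probability that the chain on $\mathcal V$ with rates $\sigma$, started at $i$, visits $j$. Then $a_j=1$ and $(L[\sigma]a)_i=0$ for $i\ne j$. The remaining equation follows from $\mathbf 1_{\mathcal J}^\top L[\sigma]=0$.

Even at $\beta=0$, every vertex reaches $\{1,j\}$ along tilted edges. The linear system defining $a$ is therefore nonsingular at $\beta=0$, where its solution is $\mathbf 1_{\mathcal K}$. It depends on $\beta$ only through $\sin^2\beta$, so $a=\mathbf 1_{\mathcal K}+O(\beta^2)$.

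*Condition (C3) in Case i).* The only tilted links between $\mathcal K$ and $\mathcal B$ contain $w$. Hence
$$c^\top L[r]a=\beta\Big(c_w|\mathcal N_w\cap\mathcal B|-\sum_{m\in\mathcal B:\ m\to w}c_m\Big)+O(\beta^2).$$
By (9), $c_w=0$. Each $m$ in the sum has distance at least $\rho$, so $(-1)^\rho c_m\geq0$, with strict inequality for $m=i_{s-1}$. Thus $\Psi\ne0$ for small $\beta>0$.

*Condition (C3) in Case ii).* Here $\mathcal S=\{w,j\}$, and by the choice of the tree no vertex of $\mathcal X_0$ senses $w$. The chain cannot leave $\mathcal X_0$, so $a=1$ on $\mathcal X_0$. On the other hand $a_w<1$, because $w$ is an exit of $C$ and has a tilted path to the leader through $\mathcal B$.

By (9), $c_w>0$. The links between $w$ and $\mathcal X_0$ thus contribute
$$r_{wj}\,c_w\,|\mathcal N_w\cap\mathcal X_0|\,(a_w-1)\ne0$$
to $c^\top L[r]a$. Reversing their common tilt preserves realizability, (C1), (C2), the vector $a$ and the property $h_0\ne0$. It changes the sign of this contribution only. One of the two signs gives (C3). ∎

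### 5.3 The $n$-agent system

**Theorem 2.** Suppose that $\mathcal G$ has a one-way cycle. Fix $\rho\in\{1,2\}$ and any positive gains.

1. Under Assumption 1 there is $\omega_0>0$ with the following property. For each $\omega_1\ge\omega_0$, there is a nonempty open set of shapes that are stable at every rate in $[\omega_0,\omega_1]$ and unstable at every rate in $[-\omega_1,-\omega_0]$.
2. With or without Assumption 1, for all but finitely many $\omega\in\mathbb R$ there is a nonempty open set of shapes that are unstable at rate $\omega$.

*Proof.* Lemma 3 or Lemma 4 provides a critical curve. By Lemma 6, this curve contains realizable patterns with the stated properties. The roots of (5) depend continuously on the pattern and the rate, and the sets of rates involved are compact. The properties therefore hold in a neighborhood of each such pattern. By realizability, this neighborhood contains the patterns of a nonempty open set of shapes. ∎

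**Corollary 1.** Consider the observer with any positive gains, or the controller with common gains and $k_p/k_d^2$ sufficiently small in terms of $\mathcal G$. The following are equivalent:

- (a) $\mathcal G$ has no one-way cycle;
- (b) system (3) is uniformly exponentially stable whenever all bearings are PE;
- (c) time reversal preserves the Floquet multipliers of every periodic maneuver;
- (d) no shape is handed at any rate.

*Proof.* These gains satisfy the conditions of both theorems. Theorem 1 shows that (a) implies (b) and (c). Each of (b) and (c) implies (d). Theorem 2 shows that (d) implies (a). ∎

**Remark 2.** Lemma 3 has the following informal reading. A common height error of the cycle, seen along a slightly bent link, causes a horizontal push. The spin deflects this push to one side, and the tilted links of the cycle read the resulting displacement as height mismatches. On a two-way link the two corrections cancel. Around a one-way cycle they need not, and all the agents climb, as on a Penrose staircase. Reversing the spin makes them descend.

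## 6 A four-agent example

The shapes constructed above are slender and involve several length scales. Handedness also occurs for a regular shape, and at arbitrarily slow spin.

**Proposition 1.** Place three followers at the vertices of a horizontal equilateral triangle, with the leader at its center. Let each follower sense the leader and the next follower counterclockwise. For $\rho=1$ and common gain $k$, the formation is unstable if and only if
$$0<\omega<\tfrac{\sqrt3}{2}k .$$
It is stable for $\omega<0$ and for $\omega>\frac{\sqrt3}2k$.

*Proof.* Rescale time so that $k=1$. The vertical errors obey $\dot\xi=-L\xi$ and decay.

Write each horizontal error in the radial and tangential directions of its agent. The normal to a side of the triangle has coordinates $(\frac12,\frac{\sqrt3}2)$ at the sensing agent and $(\frac12,-\frac{\sqrt3}2)$ at the sensed agent. On the Fourier mode with multiplier $\zeta$, where $\zeta^3=1$, the matrix $\omega\Omega+L[\pi_g]$ therefore acts as
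$$\begin{bmatrix}\frac14(1-\zeta)&\frac{\sqrt3}4(1+\zeta)-\omega\\[2pt]\frac{\sqrt3}4(1-\zeta)+\omega&1+\frac34(1+\zeta)\end{bmatrix}.$$
The corresponding factor of $F$ is
$$\lambda^2+\big(2+\tfrac\zeta2\big)\lambda+\tfrac{1-\zeta}4-\tfrac{\sqrt3}2\zeta\omega+\omega^2 .$$

A polynomial $\lambda^2+(a_1+\mathrm ia_2)\lambda+b_1+\mathrm ib_2$ is Hurwitz exactly when $a_1>0$ and $a_1^2b_1+a_1a_2b_2-b_2^2>0$. For $\zeta\ne1$ we have $a_1=\frac74$, and the second expression equals
$$\tfrac52\omega^2+\tfrac{\sqrt3}4\omega+\tfrac{15}{16}>0 .$$
For $\zeta=1$ the factor is $\lambda^2+\frac52\lambda+\omega(\omega-\frac{\sqrt3}2)$, which gives the result. ∎

At $\omega=0$, every mode of this formation decays except the scale. For small $\omega$, the scale mode has the root $\frac{\sqrt3}5\omega+O(\omega^2)$. In the slow limit, one counterclockwise revolution thus multiplies the scale error by $e^{2\pi\sqrt3/5}\approx8.8$, whatever the gain. One clockwise revolution divides it by the same factor.

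**Remark 3.** In the favorable sense, the decay rate of this example is linear in $|\omega|$. Without one-way cycles, the decay rate of the observer is $O(\omega^2)$ for every fixed shape and fixed gains.

To see this, take a strongly connected component whose only outside neighbor is the leader. The matrix $Q=M^{-1/2}\Sigma(0)M^{-1/2}\geq0$ is singular, because scaling about the leader preserves bearings. By the Bauer–Fike theorem and continuity, for small $\omega$ the matrix $Q+\omega\Omega$ has an eigenvalue $\mu$ with $|\mu|\le|\omega|$. A unit eigenvector $\xi$ then satisfies $\|Q\xi\|\le2|\omega|$, so $\operatorname{Re}\mu=\bar\xi^\top Q\xi=O(\omega^2)$.

## 7 Conclusion

Under Assumptions 1 and 2, the sense of rotation can decide the stability of a spinning formation exactly when some one-way edge lies on a directed cycle. On these graphs, no condition that is invariant under time reversal or reflection can characterize stability. The example shows that the asymmetry can also speed up convergence under slow excitation.

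The general construction uses three dimensions and fast spin, and its shapes depend on the gains and on the range of rates. We have not determined whether every graph with a one-way cycle has handed shapes in a horizontal plane, or at arbitrarily slow spin.

## A Technical Lemmas

**Lemma 5.** Let $\epsilon_1,\dots,\epsilon_{N-1}$ be distinct edges of a spanning tree $\mathcal T$, and let $\mathcal A_1,\dots,\mathcal A_{N-1}$ be disjoint sets of links. Suppose that $\mathcal A_t$ contains the link of $\epsilon_t$, and that the ends of every link in $\mathcal A_t$ are connected in the undirected forest $\{\epsilon_1,\dots,\epsilon_t\}$.

Give the links of $\mathcal A_t$ tilts $\pm\vartheta_t$, and make all other links vertical. If each $\vartheta_t>0$ is small enough in terms of the preceding ones, then (C2) holds.

*Proof.* Let $\sigma^t$ equal $\sigma$ on the first $t$ classes and zero elsewhere. The matrix $L[\sigma^t]$ annihilates every vector that is constant on the components of the forest $\{\epsilon_1,\dots,\epsilon_t\}$ and zero on the leader's component. These vectors form a space of dimension $N-t$. Since $D(0)=0$,
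$$P_t(\lambda)=\lambda^{-(N-t)}\det\big(D(\lambda)+L[\sigma^t]\big)$$
is a polynomial.

We claim that $P_t(0)>0$. By the matrix-tree theorem (Tutte 1948), a weighted Laplacian with the leader's row and column deleted has determinant equal to the sum, over spanning trees, of the products of the edge weights. The matrix $D(\lambda)+L[\sigma^t]$ is of this form:

- the edge $i\to j$ has weight $\sigma^t_{ij}$, increased by $\lambda k_{d_i}/k_{p_i}$ if $\rho=2$;
- each follower $i$ has an extra edge to the leader, of weight $\lambda^\rho/k_{p_i}$.

All contributions have nonnegative coefficients. For $\rho=2$, the tree $\mathcal T$ contributes positively to the coefficient of $\lambda^{N-t}$. For $\rho=1$, the edges $\epsilon_1,\dots,\epsilon_t$ completed by extra edges do so. This proves the claim.

The polynomial $P_0$ is a positive multiple of $1$ or of $\det(\lambda I+K_dL)$, so it is Hurwitz. Suppose that $P_t$ is Hurwitz. As $\vartheta_{t+1}\to0$, we have $P_{t+1}\to\lambda P_t$, with fixed degree and fixed positive leading coefficient. For small $\vartheta_{t+1}$, all roots of $P_{t+1}$ therefore have negative real part, except possibly one real root near zero. That root is negative because $P_{t+1}(0)>0$. By induction, $P_{N-1}$ is Hurwitz. ∎

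**Lemma 6.** Let $g(\delta)$ be a critical curve.

1. Under Assumption 1 there is $\omega_0>0$ such that, for each $\omega_1\ge\omega_0$, some pattern $g(\delta)$ is stable on $[\omega_0,\omega_1]$ and unstable on $[-\omega_1,-\omega_0]$.
2. For all but finitely many $\omega$, some pattern $g(\delta)$ is unstable at rate $\omega$.

*Proof.* We first compute $\chi(\omega):=\partial_\delta F(0;\omega)|_{\delta=0}$ for large $|\omega|$.

Write $D(\mathrm i\omega)=A+\mathrm iB$ with $A$ and $B$ real, and group the coordinates by $x,y,z$. The horizontal block of $D(\omega\Omega)+L[\pi_g]$ is
$$H=\begin{bmatrix}A+L[1-g_x^2]&-B-L[g_xg_y]\\B-L[g_xg_y]&A+L[1-g_y^2]\end{bmatrix}.$$
For $\rho=1$ we have $A=0$ and $B=\omega K_p^{-1}$. For $\rho=2$ we have $A=-\omega^2K_p^{-1}$ and $B=\omega K_p^{-1}K_dL$. In both cases $\det H>0$ for large $|\omega|$.

Put $\kappa=2\rho-1$. Expanding $G=H^{-1}$ at $\delta=0$ gives
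$$G_{xx},\,G_{yy}=O(\omega^{-2}),\qquad\omega^\kappa G_{xy}\to Y,\qquad\omega^\kappa G_{yx}\to-Y\tag{10}$$
as $\omega\to\pm\infty$.

We have $F(0;\omega)=\det H\,\det S$, where
$$S=L[1-g_z^2]-\begin{bmatrix}L[g_xg_z]&L[g_yg_z]\end{bmatrix}G\begin{bmatrix}L[g_xg_z]\\L[g_yg_z]\end{bmatrix}.$$
Let primes denote $\delta$-derivatives at zero. There $g_y=g_x'=g_z'=0$, so $H'$ has only off-diagonal blocks, and these do not depend on $\omega$. Hence
$$\begin{aligned}S'={}&-L[h]G_{yx}L[r]-L[r]G_{xy}L[h]\\&+L[r]\big(G_{xx}H'_{xy}G_{yx}+G_{xy}H'_{yx}G_{xx}\big)L[r].\end{aligned}$$
By (10), the last term is $O(|\omega|^{-\kappa-2})$. Thus, at $\delta=0$,
$$S\to L[\sigma],\qquad\omega^\kappa S'\to L[h]YL[r]-L[r]YL[h].$$

By (C1), $\det S=0$ at $\delta=0$, so $\chi=\det H\cdot\operatorname{tr}(\operatorname{adj}(S)S')$. By (C2), $\operatorname{adj}L[\sigma]=\alpha\,a\nu^\top$ with $\alpha\ne0$. Therefore
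$$\frac{\omega^\kappa\chi(\omega)}{\det H}\longrightarrow\alpha\Psi\ne0\qquad(\omega\to\pm\infty).\tag{11}$$

In particular, $\chi$ is a nonzero polynomial. If $\chi(\omega)\ne0$, then $F(0;\omega)<0$ for small $\delta$ of a suitable sign, and $F$ has a positive real root. This proves item 2.

For item 1, we must locate the other roots at $\delta=0$. In the inertial frame, (3) is a periodic system whose coefficients are bounded independently of $\omega$. Its monodromy matrix over the period $T=2\pi/|\omega|$ is $I+TZ+O(T^2)$, where $Z$ is the averaged system matrix. By (4), the characteristic polynomial of $Z$ is a multiple of
$$\det\big(D(\lambda)+L[1-\sigma/2]\big)^2\,\det\big(D(\lambda)+L[\sigma]\big).$$

By (6) and (C2), all eigenvalues of $Z$ but one have negative real part. For large $|\omega|$, all Floquet multipliers but one thus lie in the open unit disc. These multipliers are the numbers $e^{\lambda T}$, where $\lambda$ runs over the roots of $F$ with multiplicity. Together with (C1), this shows that $F(\lambda;\omega)/\lambda$ is Hurwitz at $\delta=0$.

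Choose $\omega_0$ so that, for $|\omega|\ge\omega_0$, this conclusion holds and $\chi(\omega)$ has the sign of $\alpha\Psi\omega$. This is possible by (11), because $\kappa$ is odd.

Fix $\omega_1\geq\omega_0$, and take $\delta$ small with the sign of $\alpha\Psi$. Uniformly for $\omega_0\le|\omega|\le\omega_1$, we can write
$$F=(\lambda-\lambda_*)\tilde F,$$
where $\lambda_*$ is real, $\tilde F$ is Hurwitz and $\tilde F(0)>0$. Moreover, $F(0;\omega)=\delta\chi(\omega)+O(\delta^2)$ has the sign of $\omega$. Hence $\lambda_*<0$ for $\omega>0$, and $\lambda_*>0$ for $\omega<0$. ∎
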